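\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{myrek}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\tail}{\operatorname{tail}}

\title{\bf A Randomized TTr1SVD and the Price of Orthogonality\\ for Tensors of Any Order}
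\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The oriented singular value decomposition is the third-order case of the tensor-train rank-1 SVD (TTr1SVD), which expands a tensor into orthogonal rank-1 terms by nested matrix SVDs. We determine how many terms such an expansion needs. With exact SVDs, the number can be exponential in the order $d$ even for a tensor of rank two. We show that random plane rotations of the singular vectors remove this failure. For every real or complex tensor, the new algorithm returns $(rd/\varepsilon)^{\mathcal{O}(\log(2r/\varepsilon))}$ orthogonal terms whose expected squared relative error is at most $\varepsilon$ above that of the best orthogonal approximation with $r$ terms. For complex tensors, the same holds against the best approximation of rank $r$, with no assumption on conditioning or spectral gaps. We also prove matching lower bounds. For large $r$ and $d\ge\log_2 r$, the worst-case number of TTr1 terms needed to approximate a complex tensor of rank $r$ to relative error $1/2$ is $(rd)^{\Theta(\log r)}$. If all dimensions are at most two and $d\ge(\log_2 r)^2$, it is $d^{\Theta(\log r)}$, and no orthogonal decomposition of any kind does better.
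\end{abstract}

\section{Introduction}

The singular value decomposition (SVD) writes a matrix as a sum of orthogonal rank-1 terms. It is computed directly, the error of every truncation is known exactly, and no expansion of the same length is more accurate. For tensors these properties come apart. Best approximations in the CANDECOMP/PARAFAC (CP) format may fail to exist \cite{deSilva}. The higher order SVD (HOSVD) \cite{DeLathauwer} and the tensor-train (TT) decomposition \cite{Oseledets} are stable, but writing them out as rank-1 terms gives exponentially many terms in the order $d$. Decompositions into orthogonal rank-1 terms \cite{Kolda,Zeng} keep the exact error formula and have bounded coefficients; see \cite{Ribot} for recent work on stronger forms of orthogonality. It is natural to ask how many terms they need and how to find these terms.

Zeng and Ng \cite{ZengNg} introduced the oriented SVD (O-SVD) for third-order tensors. Ding, Wei and Xie \cite{Ding} identified it with the tensor-train rank-1 SVD (TTr1SVD) of Batselier, Liu and Wong \cite{Batselier}, whose core routine goes back to \cite{Salmi}. The TTr1SVD computes the SVD of one unfolding, reshapes each right singular vector, and repeats. For an $n\times\cdots\times n$ tensor it produces up to $n^{d-1}$ orthogonal terms, and \cite[Section 3.3]{Batselier} asks whether it can yield a minimal orthogonal decomposition. Known guarantees are exponential in $d$ even without orthogonality. Song, Woodruff and Zhong \cite{Song} use $\mathcal{O}((r/\varepsilon)^{d-1})$ terms to come within a factor $1+\varepsilon$ of the best error of rank $r$. Eisenmann and Uschmajew \cite{Eisenmann} obtained a sharp bound, uniform in $d$, for approximating a real tensor of rank two by a single term.

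Randomized matrix methods \cite{Halko} are usually employed to imitate an exact SVD at lower cost, and this is their role in the randomized O-SVD of \cite{Ding}. We find that in a nested decomposition randomness can also improve the \emph{accuracy}, by a margin that is exponential in $d$. The singular vectors are the best choice at one step, but they can leave behind subtensors that are no simpler than the original. After a random rotation, every subtensor other than the leading one makes definite progress on average. One may therefore discard all terms that leave the leading branch more than $K$ times, where $K$ does not depend on the order or on the dimensions.

Our results are as follows. With $K=\mathcal{O}(\log(2r/\varepsilon))$, the randomized TTr1SVD competes with every orthogonal decomposition of length $r$ (Theorem \ref{thm:nuc}). Over $\C$ it also competes with the rank-$r$ truncated SVD of a random unfolding, and hence with every tensor of rank $r$ (Theorem \ref{thm:unf}). The number of terms is optimal up to a constant factor in the exponent (Corollary \ref{cor:opt}). In particular, orthogonality has an unavoidable superpolynomial cost, and this cost is only quasi-polynomial. The results concern large orders. We have not optimized the constants, and we claim no improvement for $d=3$.

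Several ideas come from other areas. In quantum information, a TTr1 decomposition is an adaptive sequence of local measurements, whose outcome entropy has been used to bound entanglement \cite{Jiang}. Lemma \ref{lem:mask} is a quantitative relative of the no-masking theorem \cite{Modi}, and Theorem \ref{thm:tree} is suggested by the locking of classical correlations \cite{DiVincenzo}. Counting leaves by the number of departures from a leading branch is familiar from decision trees \cite{Ehrenfeucht}.

Section \ref{sec:pre} fixes the notation. Section \ref{sec:ttr1} reviews the TTr1SVD and shows how its truncation fails. Section \ref{sec:rand} gives the randomized algorithm, its error analysis and its cost. Section \ref{sec:ex} contains the lower bounds, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Throughout, $\F$ is $\R$ or $\C$, and $\cA\in\F^{n_1\times\cdots\times n_d}$ is a nonzero tensor with $d\ge2$ and $n=\max_j n_j$. Calligraphic letters denote tensors. Inner products are conjugate-linear in the first argument, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$. We write $[i\ge2]$ for the number that is $1$ if $i\ge2$ and $0$ otherwise. The standard basis of $\F^2$ is $e_0,e_1$.

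\begin{mydef}[Rank and nuclear norm]
A unit rank-1 tensor is an outer product $a_1\circ\cdots\circ a_d$ of unit vectors. Consider all representations $\cB=\sum_{l=1}^rc_l\cP_l$ over $\F$ with unit rank-1 tensors $\cP_l$. The least $r$ is the rank of $\cB$, and the least value of $\sum_l|c_l|$ is its nuclear norm $\|\cB\|_*$. The least $r$ with pairwise orthogonal $\cP_l$ is its orthogonal rank \cite{Kolda}.
\end{mydef}

Two rank-1 tensors are orthogonal exactly when their factors are orthogonal in some mode.

\begin{mydef}[Unfolding and contraction]
For a set $S$ of modes, $\cA_S$ is the matrix whose rows are indexed by the modes in $S$ and whose columns are indexed by the other modes. It has one row if $S$ is empty and one column if $S$ contains every mode. The contraction of the first mode with a vector $q$ is $q^*\cA=\sum_i\overline{q(i)}\,\cA(i,:,\ldots,:)$.
\end{mydef}

Let $\opt_r(\cA)$ be the infimum of $\|\cA-\cB\|^2$ over all $\cB$ of rank at most $r$. Define $\opt_r^\perp(\cA)$ in the same way with the orthogonal rank, and put
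\[
\tail_r(\cA)=2^{-d}\sum_{S\subseteq\{1,\ldots,d\}}\ \sum_{k>r}\sigma_k(\cA_S)^2 .
\]
Every unfolding of a tensor of rank $r$ has rank at most $r$, so the Eckart--Young theorem gives
\begin{equation}\label{eq:chain}
\tail_r(\cA)\le\opt_r(\cA)\le\opt_r^\perp(\cA).
\end{equation}

For positive semidefinite matrices $X,Y$ of the same size, define
\begin{gather*}
J(X)=\ln\det(I+X),\qquad \Lambda(X)=\|X(I+X)^{-1}\|^2,\\
D(Y,X)=J(X)+\tr\big((I+X)^{-1}(Y-X)\big)-J(Y).
\end{gather*}
Thus $D$ is the Bregman divergence of the convex function $-J$. We need three standard properties.

\begin{mylem}\label{lem:breg}
{\rm(1)} If $Y$ is random with mean $G$, then $\E D(Y,G)=J(G)-\E J(Y)$ and $\E D(Y,X)=\E D(Y,G)+D(G,X)$.\\
{\rm(2)} If $Y\preceq2X$, then $D(Y,X)\ge\frac14\|(I+X)^{-1/2}(Y-X)(I+X)^{-1/2}\|^2$.\\
{\rm(3)} $D(Y,X)\ge\frac12\big(\Lambda(X)^{1/2}-\Lambda(Y)^{1/2}\big)^2$.
\end{mylem}
\begin{proof}
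Part (1) follows from the definition. Let $\mu_k>-1$ be the eigenvalues of the matrix inside the norm in (2). Then $D(Y,X)=\sum_k(\mu_k-\ln(1+\mu_k))$. If $Y\preceq2X$, then $\mu_k\le1$, and $\mu-\ln(1+\mu)\ge\mu^2/4$ on $(-1,1]$. This proves (2).

For (3), put $P=(I+X)^{-1}$, $Q=(I+Y)^{-1}$ and $\phi=-\ln\det$. Then $D(Y,X)=\phi(P)-\phi(Q)-\langle\nabla\phi(Q),P-Q\rangle$. On the convex set $0\prec Z\preceq I$, the Hessian of $\phi$ satisfies $\tr(Z^{-1}HZ^{-1}H)\ge\|H\|^2$. Hence $D(Y,X)\ge\frac12\|P-Q\|^2$. It remains to note that $\Lambda(X)^{1/2}=\|I-P\|$ and $\Lambda(Y)^{1/2}=\|I-Q\|$.
\end{proof}

\section{TTr1SVD}\label{sec:ttr1}

We first separate the format of the TTr1SVD from its particular choice of bases. We then show that this choice can be very poor.

\subsection{O-SVD and TTr1 Decompositions}

\begin{mydef}[TTr1 decomposition]\label{def:ttr1}
Build a tree whose root, at level $0$, is $\cA$. A node $\cX$ at level $j-1<d-1$ is a tensor with modes $j,\ldots,d$. Choose orthonormal vectors $q_1,\ldots,q_s$ whose span contains all fibers of $\cX$ along its first mode. The children of $\cX$ are $\cX_i=q_i^*\cX$, so that $\cX=\sum_iq_i\circ\cX_i$. The leaves are vectors $\cX_{\bi}$, indexed by paths $\bi=(i_1,\ldots,i_{d-1})$, and
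\begin{equation}\label{eq:ttr1}
\cA=\sum_{\bi}\cT_{\bi},\qquad \cT_{\bi}=q_{i_1}\circ q_{i_1i_2}\circ\cdots\circ q_{i_1\ldots i_{d-1}}\circ\cX_{\bi}.
\end{equation}
An $N$-term truncation keeps at most $N$ of these terms.
\end{mydef}

The terms in (\ref{eq:ttr1}) are pairwise orthogonal. Hence the squared error of a truncation is the sum of $\|\cX_{\bi}\|^2$ over the discarded leaves. The TTr1SVD takes the left singular vectors of the first unfolding at every node. For $d=3$ and the mode order $3,1,2$, it is the O-SVD \cite{Ding}.

\subsection{Truncated TTr1SVD and its Error Analysis}

\begin{mythm}\label{thm:fail}
Let $a=\frac12(\sqrt3,1)^T$, $b=\frac12(\sqrt3,-1)^T$ and $\cA=a^{\circ d}+b^{\circ d}$. Then $\cA$ has rank two and orthogonal rank at most $d+1$. In every mode order, each $N$-term truncation $\widehat\cA$ of its TTr1SVD satisfies
\[
\|\cA-\widehat\cA\|^2\ge\big(1-2N(3/4)^d\big)\|\cA\|^2 .
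\]
\end{mythm}
\begin{proof}
Write $b=\frac12a+c$ with $c\perp a$. An orthogonal decomposition with $d+1$ terms is
\[
\cA=(1+2^{-d})a^{\circ d}+\sum_{j=1}^d2^{1-j}\,a^{\circ(j-1)}\circ c\circ b^{\circ(d-j)}.
\]
The tensors $\mathcal{E}_m^\pm=a^{\circ m}\pm b^{\circ m}$ are orthogonal to each other and satisfy
\[
\|\mathcal{E}_m^\pm\|^2=2(1\pm2^{-m}),\qquad
\mathcal{E}_m^\pm=\tfrac{\sqrt3}{2}\,e_0\circ\mathcal{E}_{m-1}^\pm+\tfrac12\,e_1\circ\mathcal{E}_{m-1}^\mp .
\]
For $m\ge3$, the first unfolding therefore has two orthogonal rows whose squared norms have ratio at least $9/5$. Its left singular vectors are $e_0,e_1$ up to phases. The matrices $\mathcal{E}_2^\pm$ are diagonal or antidiagonal. It follows that the norms of the terms of the TTr1SVD are the nonzero entries of $\cA$. Their squares are at most $4(3/4)^d$, while $\|\cA\|^2\ge2$. The mode order is irrelevant because $\cA$ is symmetric.
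\end{proof}

\section{Randomized TTr1SVD}\label{sec:rand}

\subsection{Randomized Rotations}

Let $z$ be uniformly distributed on
\[
Z_\R=\{0,\sqrt3,-\sqrt3\}\qquad\text{or}\qquad Z_\C=\{0,\ \sqrt2,\ \sqrt2e^{2\pi\mathrm{i}/3},\ \sqrt2e^{4\pi\mathrm{i}/3}\},
\]
according to the field, and put $w=(w_1,w_2)=(z,1)/\sqrt{1+|z|^2}$. Over $\R$, the values of $w$ span three lines at equal angles. Over $\C$, they form the tetrahedral design \cite{Renes}, and direct calculation gives
\begin{equation}\label{eq:design}
\E\,w_a\overline{w_b}=\tfrac12\delta_{ab},\qquad
\E\,w_a\overline{w_b}w_c\overline{w_e}=\tfrac16(\delta_{ab}\delta_{ce}+\delta_{ae}\delta_{cb}).
\end{equation}

At a node $\cX$, the economical SVD of the first unfolding gives $\cX=\sum_{i=1}^s\sigma_iu_i\circ\cV_i$, where $\sigma_1\ge\cdots\ge\sigma_s>0$ and the tensors $\cV_i$ are orthonormal. For each even $i\le s$, set
\begin{equation}\label{eq:rot}
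q_{i-1}=\frac{\sigma_{i-1}u_{i-1}-z\sigma_iu_i}{\nu_i},\qquad
q_i=\frac{\bar z\sigma_iu_{i-1}+\sigma_{i-1}u_i}{\nu_i},\qquad
\nu_i=\sqrt{\sigma_{i-1}^2+|z|^2\sigma_i^2}.
\end{equation}
If $s$ is odd, set $q_s=u_s$. The $q_i$ are orthonormal and have the same span as the $u_i$, so all children are nonzero. The value $z=0$ gives the TTr1SVD. In general, $q_{i-1}$ is the normalized image of a random combination of two right singular vectors. Thus (\ref{eq:rot}) is a randomized range finder applied to each pair separately.

For a path $\bi=(i_1,\ldots,i_j)$, let $|\bi|$ be the number of its entries that differ from $1$. Algorithm \ref{alg} keeps the paths with $|\bi|\le K$. In the analysis we refer to the whole tree, including the branches that are never computed.

\begin{algorithm}[htb]
\caption{Randomized TTr1SVD}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\cA\in\F^{n_1\times\cdots\times n_d}$ and an integer $K\ge1$
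\ENSURE $\cA_K=\sum_{|\bi|\le K}\cT_{\bi}$
\STATE Place $\cA$ at level $0$;
\FOR{$j=1,\ldots,d-1$}
\STATE Compute the economical SVD of the first unfolding of each node at level $j-1$;
\STATE Draw a new independent $z$ uniformly from $Z_\F$;
\STATE At each of these nodes $\cX$, form the vectors (\ref{eq:rot}) and the children $q_i^*\cX$;
\STATE Discard the children whose paths have $|\bi|>K$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

If every single-mode unfolding of $\cA$ has rank at most $m$, then every node has at most $m$ children. The number of terms of $\cA_K$ is then at most
\begin{equation}\label{eq:count}
\sum_{k\le K}\binom{d-1}{k}(m-1)^k\le(dm)^K .
\end{equation}
One can always take $m=n$.

\begin{mylem}\label{lem:rot}
Let $\|\cX\|=1$, $p_i=\|\cX_i\|^2$ and $\eta=\sum_{i\ \mathrm{even}}\sigma_i^2$. Then $\sum_ip_i=1$ and $\sum_{i\ge2}p_i\le5\eta$. For even $i$ and any vector $a$,
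\[
p_i\ge\sigma_i^2,\qquad \cX_i=\sqrt{p_i}\,(w_1\cV_{i-1}+w_2\cV_i),\qquad
q_i^*a=\sqrt{p_i}\Big(w_1\frac{u_{i-1}^*a}{\sigma_{i-1}}+w_2\frac{u_i^*a}{\sigma_i}\Big).
\]
\end{mylem}
\begin{proof}
Both formulas follow from (\ref{eq:rot}), with $p_i=\sigma_{i-1}^2\sigma_i^2(1+|z|^2)/\nu_i^2$. This number lies between $\sigma_i^2$ and $(1+|z|^2)\sigma_i^2\le4\sigma_i^2$. Each rotation preserves the sum $p_{i-1}+p_i=\sigma_{i-1}^2+\sigma_i^2$, and $\sigma_3^2+\sigma_5^2+\cdots\le\eta$. Hence, when $s\ge2$,
\[
\sum_{i\ge2}p_i\le4\sigma_2^2+\sum_{i\ge3}\sigma_i^2\le3\sigma_2^2+2\eta\le5\eta.\qedhere
\]
\end{proof}

\subsection{Error Analysis against Orthogonal Decompositions}

The first analysis works over both fields. It rests on the fact that no fixed vector $a$ can reproduce the weights $p_i$ for all values of $z$.

\begin{mylem}\label{lem:vec}
Let $\alpha=1+1/361$. For every node $\cX$ and every fixed unit vector $a$ over $\F$,
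\[
\E\sum_i\alpha^{[i\ge2]}\,\|\cX_i\|\,|q_i^*a|\le\|\cX\| .
\]
\end{mylem}
\begin{proof}
For a unit vector $y\in\F^2$, let $\xi=|w_1y_1+w_2y_2|\in[0,1]$. Then $\E\xi^2=1/2$, and $\E\xi^4$ equals $3/8$ over $\R$ and $1/3$ over $\C$. Squaring is $2$-Lipschitz on $[0,1]$, so $\operatorname{Var}\xi\ge\frac14\operatorname{Var}(\xi^2)\ge1/48$. For every $t\ge0$ we obtain
\begin{equation}\label{eq:xi}
\E(1-t\xi)^2\ge1-\frac{(\E\xi)^2}{\E\xi^2}\ge\frac1{24}.
\end{equation}
Assume $\|\cX\|=1$, and put $H=\sum_i(\sqrt{p_i}-|q_i^*a|)^2$ and $b=\sum_{i\ge2}p_i$. Applying Lemma \ref{lem:rot} and (\ref{eq:xi}) to the even terms gives $\E H\ge\eta/24$. Hence $b\le5\eta\le120\,\E H$. Bessel's inequality and the Cauchy--Schwarz inequality give
\[
\sum_i\sqrt{p_i}\,|q_i^*a|\le1-\frac H2,\qquad
\sum_{i\ge2}\sqrt{p_i}\,|q_i^*a|\le b+\sqrt{bH}\le\frac{3b+H}{2}.
\]
The last expression has mean at most $\frac{361}{2}\E H$. Add $1/361$ times the second inequality to the first and take expectations.
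\end{proof}

\begin{mythm}\label{thm:nuc}
Let $\cA_K$ be the output of Algorithm \ref{alg}. For every tensor $\cB$ over $\F$,
\begin{equation}\label{eq:nuc}
\E\|\cA-\cA_K\|^2\le\|\cA-\cB\|^2+2e^{-K/362}\,\|\cA\|\,\|\cB\|_* .
\end{equation}
In particular, $\E\|\cA-\cA_K\|^2\le\opt_r^\perp(\cA)+2\sqrt r\,e^{-K/362}\|\cA\|^2$ for every $r\ge1$.
\end{mythm}
\begin{proof}
Fix a unit rank-1 tensor $\cP=a_1\circ\cdots\circ a_d$ and define
\[
S_j=\sum_{\bi=(i_1,\ldots,i_j)}\alpha^{|\bi|}\,\|\cX_{\bi}\|\prod_{l=1}^j|q_{i_1\ldots i_l}^*a_l|,\qquad S_0=\|\cA\|.
\]
Conditioning on the first $j-1$ levels, Lemma \ref{lem:vec} gives $\E S_j\le\E S_{j-1}$. The residual $\cZ=\cA-\cA_K$ is the sum of the terms with $|\bi|>K$. Therefore
\[
\E|\langle\cZ,\cP\rangle|\le\alpha^{-K}\,\E S_{d-1}\le e^{-K/362}\|\cA\|.
\]
Summing over a decomposition of $\cB$ gives $\E|\langle\cZ,\cB\rangle|\le e^{-K/362}\|\cA\|\|\cB\|_*$. Since $\cZ\perp\cA_K$,
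\[
\|\cZ\|^2=\langle\cZ,\cA\rangle\le|\langle\cZ,\cB\rangle|+\tfrac12\|\cZ\|^2+\tfrac12\|\cA-\cB\|^2,
\]
and (\ref{eq:nuc}) follows. Finally, the best approximation $\cB$ of $\cA$ in the span of $r$ orthonormal rank-1 tensors satisfies $\|\cB\|_*\le\sqrt r\,\|\cB\|\le\sqrt r\,\|\cA\|$.
\end{proof}

The tensor of Theorem \ref{thm:fail} has nuclear norm at most $2$. For any fixed accuracy, Algorithm \ref{alg} therefore needs a number of terms polynomial in $d$, whereas the TTr1SVD needs exponentially many.

\subsection{Error Analysis against Unfoldings}

A low-rank decomposition may have huge terms that nearly cancel, so it gives no direct bound on the nuclear norm. We now bound the error by matrix singular values alone. In this subsection $\F=\C$.

The key lemma says that the two Gram matrices of a random element of a complex matrix pencil cannot both be nearly constant.

\begin{mylem}\label{lem:mask}
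Let $V_1,V_2$ be complex matrices of the same size and let $W=w_1V_1+w_2V_2$. For all fixed positive semidefinite $X,X'$ of matching sizes,
\[
\E\big[D(WW^*,X)+D(W^*W,X')\big]\ge\tfrac1{14}\big(\Lambda(X)+\Lambda(X')\big).
\]
\end{mylem}
\begin{proof}
Put $G=\E WW^*=\frac12\sum_aV_aV_a^*$ and $G'=\E W^*W=\frac12\sum_aV_a^*V_a$. Let
\[
P=(I+G)^{-1},\quad P'=(I+G')^{-1},\quad M=\tfrac12\sum_aV_a^*PV_a,\quad M'=\tfrac12\sum_aV_aP'V_a^* .
\]

\noindent\textbf{Part I.} We claim that
\begin{equation}\label{eq:MM}
\|M\|^2+\|M'\|^2\ge\Lambda(G)+\Lambda(G').
\end{equation}
After unitary changes of basis on both sides, $P=\operatorname{diag}(x_k)$ and $P'=\operatorname{diag}(y_l)$. Put $c_{kl}=\frac12\sum_a|V_a(k,l)|^2$. Then $M_{ll}=\sum_kc_{kl}x_k$ and $1-y_l=G'_{ll}y_l=\sum_kc_{kl}y_l$. Since $\Lambda(G')=\sum_l(1-y_l)^2$, we have
\[
\|M\|^2-\Lambda(G')\ge2\sum_l(1-y_l)\big(M_{ll}-(1-y_l)\big)=2\sum_{k,l}c_{kl}(1-y_l)(x_k-y_l).
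\]
In the same way, $\|M'\|^2-\Lambda(G)\ge2\sum_{k,l}c_{kl}(1-x_k)(y_l-x_k)$. The two lower bounds add up to $2\sum_{k,l}c_{kl}(x_k-y_l)^2\ge0$, which proves (\ref{eq:MM}).

\noindent\textbf{Part II.} By (\ref{eq:design}),
\begin{align*}
\E\tr(PWW^*PWW^*)&=\tfrac16\sum_{a,b}\big[\tr(PV_aV_a^*PV_bV_b^*)+\tr(PV_aV_b^*PV_bV_a^*)\big]\\
&=\tfrac23\big(\Lambda(G)+\|M\|^2\big).
\end{align*}
Thus $\E\|P^{1/2}(WW^*-G)P^{1/2}\|^2=\frac23\|M\|^2-\frac13\Lambda(G)$. The analogous identity holds for $W^*W$. Since $\|w\|=1$, we have $WW^*\preceq2G$ and $W^*W\preceq2G'$. Lemma \ref{lem:breg}(2) and (\ref{eq:MM}) now give
\[
\E\big[D(WW^*,G)+D(W^*W,G')\big]\ge\tfrac1{12}\big(\Lambda(G)+\Lambda(G')\big).
\]
By Lemma \ref{lem:breg}(1), replacing $G,G'$ by $X,X'$ on the left adds $D(G,X)+D(G',X')$. By Lemma \ref{lem:breg}(3) and the Cauchy--Schwarz inequality,
\[
\Lambda(X)\le\Big(\sqrt{\Lambda(G)}+\sqrt{2D(G,X)}\Big)^2\le14\Big(\tfrac1{12}\Lambda(G)+D(G,X)\Big).
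\]
The same holds for $X'$, and the lemma follows.
\end{proof}

We apply this lemma at all scales above a threshold $t>0$. For $\lambda\ge0$, put
\[
h_t(\lambda)=\frac{\sqrt t}{2}\int_t^\infty\ln\Big(1+\frac\lambda u\Big)\frac{du}{\sqrt u},\qquad
g_t(\lambda)=\frac{\sqrt t}{2}\int_t^\infty\Big(\frac{\lambda}{\lambda+u}\Big)^2\frac{du}{\sqrt u}.
\]

\begin{mylem}\label{lem:h}
Let $\beta=(1+1/576)^2$. Then
\[
0\le h_t(\lambda)\le\min\{\lambda,\pi\sqrt{t\lambda}\},\qquad h_t(1)\ge1-\frac1{2t},\qquad h_{\beta t}\le h_t+\frac{g_t}{144}.
\]
\end{mylem}
\begin{proof}
Substituting $u=ts$ gives
\begin{equation}\label{eq:h}
h_t(\lambda)=\int_1^\infty ts\,\ln\Big(1+\frac{\lambda}{ts}\Big)\frac{ds}{2s^{3/2}},
\end{equation}
an average with respect to a probability measure. The inequalities $x-x^2/2\le\ln(1+x)\le x$ yield $h_t(\lambda)\le\lambda$ and $h_t(1)\ge1-1/(2t)$. Extending the original integral to $(0,\infty)$ gives $h_t(\lambda)\le\sqrt{t\lambda}\int_0^\infty\ln(1+v^{-2})\,dv=\pi\sqrt{t\lambda}$.

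Let $\psi(x)=\ln(1+x)-x/(1+x)\ge0$, so that $x\psi'(x)=x^2/(1+x)^2$. Differentiating (\ref{eq:h}) and integrating by parts,
\[
t\,\partial_th_t(\lambda)=\frac{\sqrt t}{2}\int_t^\infty\psi(\lambda/u)\frac{du}{\sqrt u}=2g_t(\lambda)-t\psi(\lambda/t)\le2g_t(\lambda).
\]
For $v\ge1$ we have $g_{vt}\le\sqrt v\,g_t$. Hence $h_{\beta t}-h_t\le2g_t\int_1^\beta v^{-1/2}dv=g_t/144$.
\end{proof}

For a nonzero tensor $\cX$ of order $k$, define the potential
\[
\Psi_t(\cX)=\|\cX\|^2\;2^{-k}\sum_S\sum_lh_t\big(\sigma_l(\cX_S)^2/\|\cX\|^2\big),
\]
where $S$ runs over all sets of modes of $\cX$. The next lemma shows that the threshold can be raised on every non-leading branch at no cost.

\begin{mylem}\label{lem:step}
For every node $\cX$ and every $t>0$, we have $\E\sum_i\Psi_{t\beta^{[i\ge2]}}(\cX_i)\le\Psi_t(\cX)$.
\end{mylem}
\begin{proof}
Assume $\|\cX\|=1$ and number the modes of $\cX$ from $1$. Fix a set $L$ of modes with $1\notin L$. Let $Y_i$ be the unfolding of $\cX_i/\sqrt{p_i}$ with row modes $L$. The matrices
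\[
X=\sum_ip_iY_iY_i^*=\cX_L\cX_L^*,\qquad X'=\sum_ip_iY_i^*Y_i=\cX_{L\cup\{1\}}^*\cX_{L\cup\{1\}}
\]
do not depend on $z$. Fix $u>0$ and put
\begin{gather*}
J_i=J(Y_iY_i^*/u),\qquad\Lambda_i=\Lambda(Y_iY_i^*/u),\qquad\Lambda_0=\Lambda(X/u)+\Lambda(X'/u),\\
D_i=D(Y_iY_i^*/u,X/u)+D(Y_i^*Y_i/u,X'/u),\qquad\Gamma=\sum_ip_iD_i .
\end{gather*}
The matrices $Y_iY_i^*$ and $Y_i^*Y_i$ have the same nonzero eigenvalues. Hence Lemma \ref{lem:breg}(1) gives
\begin{equation}\label{eq:gamma}
\Gamma=J(X/u)+J(X'/u)-2\sum_ip_iJ_i .
\end{equation}
For even $i$, Lemma \ref{lem:rot} shows that $p_i\ge\sigma_i^2$ and that $Y_i/\sqrt u$ has the form required in Lemma \ref{lem:mask}. All $D_i$ are nonnegative, so $\E\Gamma\ge\eta\Lambda_0/14$.

Applying Lemma \ref{lem:breg}(3) to both Gram matrices gives $2\Lambda_i\le2\Lambda_0+4D_i$ for every $i$. Together with $\sum_{i\ge2}p_i\le5\eta$, this yields
\[
2\,\E\sum_{i\ge2}p_i\Lambda_i\le10\eta\Lambda_0+4\,\E\Gamma\le144\,\E\Gamma .
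\]
Substituting into (\ref{eq:gamma}), we obtain
\[
\E\sum_ip_i\Big(J_i+\frac{[i\ge2]}{144}\Lambda_i\Big)\le\frac{J(X/u)+J(X'/u)}2 .
\]
Integrate over $u\ge t$ against $\frac{\sqrt t}2u^{-1/2}du$. This turns $J_i$ into $\tr h_t(Y_iY_i^*)$ and $\Lambda_i$ into $\tr g_t(Y_iY_i^*)$. By Lemma \ref{lem:h},
\[
\E\sum_ip_i\tr h_{t\beta^{[i\ge2]}}(Y_iY_i^*)\le\frac{\tr h_t(X)+\tr h_t(X')}2 .
\]
Averaging over $L$ completes the proof.
\end{proof}

\begin{mythm}\label{thm:unf}
Let $\cA_K$ be the output of Algorithm \ref{alg} over $\C$. For every $r\ge1$,
\[
\E\|\cA-\cA_K\|^2\le\tail_r(\cA)+4\,r^{1/3}e^{-K/900}\|\cA\|^2 .
\]
\end{mythm}
\begin{proof}
Assume $\|\cA\|=1$. For a vector $\cX$ we have $\Psi_t(\cX)=\|\cX\|^2h_t(1)$. Applying Lemma \ref{lem:step} level by level therefore gives
\[
\E\sum_{\bi}\|\cX_{\bi}\|^2\,h_{t\beta^{|\bi|}}(1)\le\Psi_t(\cA),
\]
where the sum is over all leaves. On a discarded leaf, $h_{t\beta^{|\bi|}}(1)\ge1-1/(2t\beta^K)$. The weights $\|\cX_{\bi}\|^2$ add up to one, so
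\[
\E\|\cA-\cA_K\|^2\le\Psi_t(\cA)+\frac1{2t\beta^K}.
\]
In each unfolding, use $h_t(\sigma^2)\le\pi\sqrt t\,\sigma$ for the $r$ largest singular values and $h_t(\sigma^2)\le\sigma^2$ for the others. This gives $\Psi_t(\cA)\le\tail_r(\cA)+\pi\sqrt{tr}$. With $t=(r\beta^{2K})^{-1/3}$, the two extra terms add up to $(\pi+\frac12)(r\beta^{-K})^{1/3}$. Finally, $\beta^{1/3}\ge e^{1/900}$.
\end{proof}

\begin{myrek}
Complex factors are necessary in Theorem \ref{thm:unf}. The real tensor $\operatorname{Re}\,(e_0+\mathrm{i}e_1)^{\circ d}$, an orthogonal tensor in the sense of \cite{Li}, has all unfolding ranks at most two. Its squared norm is $2^{d-1}$, and its inner product with any real unit rank-1 tensor has modulus at most one. Capturing half of its squared norm thus takes at least $2^{d-2}$ real orthogonal terms.
\end{myrek}

A sequentially truncated HOSVD \cite{Vannieuwenhoven} removes the dimensions from the number of terms. Given $m$, let $\cA^{(0)}=\cA$. For $j=1,\ldots,d$, let $Q_j$ be the orthogonal projector onto $\min\{m,n_j\}$ leading left singular vectors of $\cA^{(j-1)}_{\{j\}}$. Obtain $\cA^{(j)}$ by applying $Q_j$ to mode $j$ of $\cA^{(j-1)}$.

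\begin{mycor}\label{cor:main}
Let $r\ge1$, $0<\varepsilon<1$, $m=\lceil2dr/\varepsilon\rceil$ and $K=\lceil900\ln(8r/\varepsilon)\rceil$. Applied to $\cA^{(d)}$, Algorithm \ref{alg} returns a sum $\widehat\cA$ of at most $(dm)^K=(rd/\varepsilon)^{\mathcal{O}(\log(2r/\varepsilon))}$ orthogonal rank-1 terms with
\[
\E\|\cA-\widehat\cA\|^2\le\varepsilon\|\cA\|^2+
\begin{cases}\opt_r^\perp(\cA),&\F=\R,\\ \opt_r(\cA),&\F=\C.\end{cases}
\]
\end{mycor}
\begin{proof}
The count follows from (\ref{eq:count}). The projectors
\[
\Pi=Q_1\otimes\cdots\otimes Q_d,\qquad \Pi_j=Q_1\otimes\cdots\otimes Q_{j-1}\otimes(I-Q_j)\otimes I\otimes\cdots\otimes I\quad(1\le j\le d)
\]
are mutually orthogonal and add up to the identity. Also $\cA^{(d)}=\Pi\cA$. Let $\cB$ have rank at most $r$. In the real case, take for $\cB$ the projection of $\cA$ onto the span of at most $r$ orthonormal rank-1 tensors, so that $\|\Pi\cB\|_*\le\|\cB\|_*\le\sqrt r\|\cA\|$. Theorem \ref{thm:nuc} over $\R$, or Theorem \ref{thm:unf} and (\ref{eq:chain}) over $\C$, gives
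\[
\E\|\Pi\cA-\widehat\cA\|^2\le\|\Pi(\cA-\cB)\|^2+\tfrac\varepsilon2\|\cA\|^2 .
\]
The squared singular values of $(\Pi_j\cA)_{\{j\}}$ are at most $\|\cA\|^2/m$, and $(\Pi_j\cB)_{\{j\}}$ has rank at most $r$. By the Eckart--Young theorem,
\[
\|\Pi_j\cA\|^2\le\|\Pi_j(\cA-\cB)\|^2+\tfrac rm\|\cA\|^2 .
\]
Since $\widehat\cA$ lies in the range of $\Pi$, the sum of these $d+1$ inequalities is $\E\|\cA-\widehat\cA\|^2\le\|\cA-\cB\|^2+\varepsilon\|\cA\|^2$. Take the infimum over $\cB$.
\end{proof}

\subsection{Computational Complexity and Memory Cost}

Let $N$ bound the number of terms, as in (\ref{eq:count}). The output occupies $\mathcal{O}(Ndn)$ numbers. The rotations cost no more than the SVDs, so a node costs as much as in the TTr1SVD up to a constant factor. For a dense input, the nodes of one level have at most $n_1\cdots n_d$ entries in total. Algorithm \ref{alg} then takes $\mathcal{O}(dn\cdot n_1\cdots n_d)$ operations.

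For large $d$, suppose that $\cA$ is given in TT format with ranks at most $\chi$. This covers CP inputs with $\chi$ terms. After right-orthogonalization of the cores \cite{Oseledets}, a node is described by at most $\chi$ coefficients, and its SVD reduces to that of a matrix of size at most $n\times\chi$. Each level retains at most $N$ nodes, because a leading child is never discarded. The total cost is $\mathcal{O}(dn\chi^3+Ndn\chi^2)$. In both cases the exact error of a run is available as $\|\cA\|^2-\sum_{|\bi|\le K}\|\cX_{\bi}\|^2$.

\section{Extremal Examples}\label{sec:ex}

For a complex tensor of rank $r$ and a fixed accuracy, our bound on the number of terms is $d^{\mathcal{O}(\log r)}r^{\mathcal{O}(\log r)}$. We show that both factors are needed.

\subsection{A Lower Bound for All Orthogonal Decompositions}

Let $\cW=\ell^{-1/2}\sum_{i=1}^\ell e_0^{\circ(i-1)}\circ e_1\circ e_0^{\circ(\ell-i)}$. This unit tensor is a multiple of the derivative of $(e_0+te_1)^{\circ\ell}$ at $t=0$, so it is a limit of tensors of rank two. Its outer power $\cW^{\circ m}$ has order $\ell m$ and is a limit of tensors of rank at most $2^m$.

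\begin{mythm}\label{thm:W}
Let $\ell\ge e^{30}$ and $\theta=30/\ln\ell$. Any orthonormal complex rank-1 tensors $\cP_1,\ldots,\cP_N$ satisfy
\begin{equation}\label{eq:W}
\Big(\sum_{j=1}^N|\langle\cP_j,\cW^{\circ m}\rangle|^2\Big)^{1+\theta}\le N^\theta(4/9)^m .
\end{equation}
In particular, an orthogonal approximation of $\cW^{\circ m}$ with squared error at most $1/2$ has at least $(2^m/4)^{(\ln\ell)/30}$ terms.
\end{mythm}
\begin{proof}
Put $\delta=\ell^{-1/2}$ and
\[
f(s)=\begin{cases}1-(s+1/\ell)/100,&0\le s\le\delta,\\ 1-s,&\delta<s<1-\delta,\\ (1-s+1/\ell)/100,&1-\delta\le s\le1.\end{cases}
\]
Then $f>0$ and $f(s)+f(1-s)=1$. For a unit rank-1 tensor $\cP$ with factors $a_i\in\C^2$, put $s_i=|e_1^*a_i|^2$ and $F(\cP)=\prod_if(s_i)$.

\noindent\textbf{Part I.} We show that $\sum_jF(\cP_j)\le1$. In each mode, consider the finitely many pairs of orthogonal lines in $\C^2$ that contain a factor of some $\cP_j$. From each pair select exactly one line, choosing the line of a unit vector $a$ with probability $f(|e_1^*a|^2)$. Make all selections independently. The event that all factors of $\cP_j$ are selected has probability $F(\cP_j)$. These events are disjoint, because any two of the $\cP_j$ have orthogonal factors in some mode.

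\noindent\textbf{Part II.} Let $\cP$ have order $\ell$, and write $\omega=|\langle\cP,\cW\rangle|^2$ and $F=F(\cP)$. We show that
\begin{equation}\label{eq:block}
\omega^{1+\theta}\le\tfrac49F .
\end{equation}
By the triangle inequality,
\[
\sqrt{\omega/F}\le\sum_ic_i\prod_{k\ne i}b_k,\qquad b_i=\sqrt{\frac{1-s_i}{f(s_i)}},\quad c_i=\sqrt{\frac{s_i}{\ell f(s_i)}} .
\]
Call $i$ low, middle or high according to the three cases in the definition of $f$. Let $u$ and $v$ be the sums of $s_i$ over the low and the middle indices, and let $h$ be the number of high indices.

For the low indices, the inequality $(1-x)^{-1}\le e^{2x}$ on $[0,\frac12]$ gives $\prod b_i\le e^{0.01-0.49u}$. The Cauchy--Schwarz inequality gives $\sum c_i/b_i\le\sqrt{u/(1-\delta)}$. For a middle index, $b_i=1$ and $c_i=s_i/\sqrt{\ell s_i(1-s_i)}\le\sqrt2\,\ell^{-1/4}s_i$. For a high index, $b_i,c_i\le10$. Therefore
\begin{align*}
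\sqrt{\omega/F}&\le10^he^{0.01-0.49u}\Big(\sqrt{u/(1-\delta)}+\sqrt2\,\ell^{-1/4}v+h\Big)\\
&\le\tfrac23\,10^h\big(1+3\ell^{-1/4}v+3h\big)\le\tfrac23\,40^h\exp(3\ell^{-1/4}v),
\end{align*}
where we used $\sqrt u\,e^{-0.49u}\le(0.98e)^{-1/2}<0.62$. Also $F\le\delta^he^{-v}$, $\delta^\theta=e^{-15}$ and $\theta\le1$. It follows that
\[
\frac{\omega^{1+\theta}}F=F^\theta\Big(\frac\omega F\Big)^{1+\theta}\le\tfrac49\,\big(40^4e^{-15}\big)^h\exp\big((12\ell^{-1/4}-\theta)v\big).
\]
Since $40^4<e^{15}$ and $12\ell^{-1/4}\le\theta$, this proves (\ref{eq:block}).

Multiplying (\ref{eq:block}) over the $m$ blocks and using Part I gives $\sum_j|\langle\cP_j,\cW^{\circ m}\rangle|^{2(1+\theta)}\le(4/9)^m$. H\"older's inequality yields (\ref{eq:W}). If the squared error is at most $1/2$, the sum in (\ref{eq:W}) is at least $1/2$. Hence $N^\theta\ge\frac14(9/4)^m\ge2^m/4$.
\end{proof}

\begin{myrek}
The factor $\log(1/\varepsilon)$ in the exponent is also needed to reach the benchmark of Theorem \ref{thm:unf}. Take $r=1$, $\varepsilon=2^{-m-1}$ and $\theta\le1/10$. All unfoldings of $\cW^{\circ m}$ have rank at most $2^m$, so $\tail_1(\cW^{\circ m})\le1-2\varepsilon$. A squared error of at most $\tail_1+\varepsilon$ forces the sum in (\ref{eq:W}) to be at least $\varepsilon$. This gives $N\ge(1.04^m/4)^{(\ln\ell)/30}$.
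\end{myrek}

\subsection{A Lower Bound for All TTr1 Decompositions}

Let $n$ be a prime. For each polynomial $f$ over $\mathbb{Z}/n\mathbb{Z}$ of degree at most $7$ with $f(0)=0$, let $a_f\in\C^n$ have the entries $n^{-1/2}e^{2\pi\mathrm{i}f(x)/n}$. There are $n^7$ such vectors. For $n>7$, Weil's bound \cite{Weil} states that $|a_f^*a_g|\le6/\sqrt n$ whenever $f\ne g$.

\begin{mythm}\label{thm:tree}
Let $n$ be a sufficiently large prime, $k=\lfloor\frac14\log_2n\rfloor$, $d\ge k+16$ and $\cA=\sum_fa_f^{\circ d}$. Take any TTr1 decomposition of $\cA$, in any mode order. If an $N$-term truncation has squared error at most $\frac12\|\cA\|^2$, then $N\ge(n/4)^k/100$.
\end{mythm}
\begin{proof}
\textbf{Part I.} Fix an orthonormal basis $q_1,\ldots,q_n$ of $\C^n$, and let $C=\sum_i|q_i^*a_f|^4$ for a uniformly random $f$. We claim that
\begin{equation}\label{eq:flat}
\Pr(C>4/n)\le24/n .
\end{equation}
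Adding a uniformly random constant to $f$ leaves $C$ unchanged and makes the values $f(x)$ $8$-wise independent. Hence $\E C$ and $\E C^2$ are the same as for the vector $a$ with entries $n^{-1/2}e^{\mathrm{i}\varphi_x}$, where the phases $\varphi_x$ are independent and uniform. For this vector, the multinomial expansion gives $\E|q_i^*a|^{2m}\le m!/n^m$. Thus $\E C\le2/n$. The Poincar\'e inequality on the torus gives
\[
\operatorname{Var}C\le\E\sum_x\Big(\frac{\partial C}{\partial\varphi_x}\Big)^2\le\frac{16}n\,\E\sum_i|q_i^*a|^6\le\frac{96}{n^3}.
\]
Chebyshev's inequality proves (\ref{eq:flat}).

\noindent\textbf{Part II.} The mode order is irrelevant by symmetry. Complete the vectors at each node to an orthonormal basis, and choose arbitrary bases at the added zero nodes. For $m\ge16$ and large $n$, Weil's bound and Gershgorin's theorem place the eigenvalues of the Gram matrix of the tensors $a_f^{\circ m}$ in $[\frac12,\frac32]$. Hence every node at level $k$ satisfies
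\[
\frac{\|\cX_{\bi}\|^2}{\|\cA\|^2}\le3\,\E_f\prod_{l=1}^k|q_{i_1\ldots i_l}^*a_f|^2 .
\]
The retained terms descend from a set $\Omega$ of at most $N$ nodes at level $k$. Now let $f,i_1,\ldots,i_k$ be independent and uniform, and put $L_j=\prod_{l\le j}n|q_{i_1\ldots i_l}^*a_f|^2$. The assumption on the error gives
\begin{equation}\label{eq:sixth}
\E\big[L_k\mathbf{1}_{\bi\in\Omega}\big]\ge1/6 .
\end{equation}
Call step $j$ good if $C\le4/n$ for the basis at the node $(i_1,\ldots,i_{j-1})$. Let $G_j$ be the event that steps $1,\ldots,j$ are good. Averaging over $i_j,\ldots,i_1$ in turn gives $\E[L_j^2\mathbf{1}_{G_j}]\le4^j$. By (\ref{eq:flat}), each step is bad with probability at most $24/n$.

Split the expectation in (\ref{eq:sixth}) according to the first bad step. Given $f$, the sequence $L_j$ is a martingale. On the event that the first bad step is $j$, we may therefore replace $L_k$ by $L_{j-1}$ after dropping the condition $\bi\in\Omega$. The Cauchy--Schwarz inequality gives
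\[
\frac16\le\sum_{j=1}^k2^{j-1}\sqrt{24/n}+2^k\sqrt{N/n^k}\le5n^{-1/4}+\sqrt{N(4/n)^k}.
\]
For large $n$, the last square root must be at least $1/10$.
\end{proof}

\subsection{Optimality}

\begin{mycor}\label{cor:opt}
Let $r$ be sufficiently large. Consider complex tensors of order $d$ and rank at most $r$, and approximations with relative error at most $1/2$.\\
{\rm(1)} If $d\ge\log_2r$, the worst-case number of terms of a shortest truncated TTr1 decomposition is $(rd)^{\Theta(\log r)}$.\\
{\rm(2)} If $d\ge(\log_2r)^2$ and all dimensions are at most two, the worst-case number of terms of a shortest orthogonal approximation is $d^{\Theta(\log r)}$.\\
The implied constants are absolute, and Algorithm \ref{alg} attains both upper bounds with probability at least $1/2$.
\end{mycor}
\begin{proof}
For these tensors $\tail_r(\cA)=0$. By Theorem \ref{thm:unf}, some $K=\mathcal{O}(\log r)$ makes the expected squared relative error at most $1/8$. Markov's inequality and (\ref{eq:count}), with $m=r$ or $m=2$, give the upper bounds.

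For the lower bound in (2), apply Theorem \ref{thm:W} with $m=\lfloor\log_2r\rfloor$ and $\ell=\lfloor d/m\rfloor\ge\lfloor\sqrt d\rfloor$. Append modes of dimension one to reach order $d$. Choose a tensor of rank at most $r$ within distance $1/10$ of $\cW^{\circ m}$. Any approximation of it with relative error $1/2$ is within $0.65<1/\sqrt2$ of $\cW^{\circ m}$, so it has $d^{\Omega(\log r)}$ orthogonal terms.

This also proves the lower bound in (1) when $d>r$. When $d\le r$, apply Theorem \ref{thm:tree} with a prime $n$ between $r^{1/7}/2$ and $r^{1/7}$. It gives $r^{\Omega(\log r)}=(rd)^{\Omega(\log r)}$ terms.
\end{proof}

\section{Conclusion}\label{sec:con}

The nested SVD behind the O-SVD can fail exponentially on tensors of high order, and one random parameter per mode repairs it. The resulting algorithm keeps orthogonal terms and an exact error formula. With quasi-polynomially many terms, it competes with the best orthogonal approximation over $\R$ and with the best low-rank approximation over $\C$. For complex tensors, two explicit families show that the worst-case number of terms cannot be improved beyond a constant factor in the exponent.

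Three questions remain. The lower bound $r^{\Omega(\log r)}$ at order $d=\mathcal{O}(\log r)$ is proved only for TTr1 decompositions, and we do not know whether it holds for all orthogonal decompositions. It is also open whether a Gaussian range finder can replace both the SVD and the rotations at each node. Finally, our constants are large, and experiments are needed to find the values of $K$ that suffice in practice.

{\small
\begin{thebibliography}{99}
\bibitem{Batselier} K. Batselier, H. Liu, and N. Wong, \emph{A constructive algorithm for decomposing a tensor into a finite sum of orthonormal rank-1 terms}, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 1315--1337.
\bibitem{DeLathauwer} L. De Lathauwer, B. De Moor, and J. Vandewalle, \emph{A multilinear singular value decomposition}, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1253--1278.
\bibitem{deSilva} V. de Silva and L.-H. Lim, \emph{Tensor rank and the ill-posedness of the best low-rank approximation problem}, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1084--1127.
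\bibitem{Ding} M. Ding, Y. Wei, and P. Xie, \emph{A randomized singular value decomposition for third-order oriented tensors}, J. Optim. Theory Appl. (2023); arXiv:2203.02761.
\bibitem{DiVincenzo} D. P. DiVincenzo, M. Horodecki, D. W. Leung, J. A. Smolin, and B. M. Terhal, \emph{Locking classical correlations in quantum states}, Phys. Rev. Lett., 92 (2004), 067902.
\bibitem{Ehrenfeucht} A. Ehrenfeucht and D. Haussler, \emph{Learning decision trees from random examples}, Inform. and Comput., 82 (1989), pp. 231--246.
\bibitem{Eisenmann} H. Eisenmann and A. Uschmajew, \emph{Maximum relative distance between real rank-two and rank-one tensors}, arXiv:2111.12611.
\bibitem{Halko} N. Halko, P.-G. Martinsson, and J. A. Tropp, \emph{Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions}, SIAM Rev., 53 (2011), pp. 217--288.
\bibitem{Jiang} L.-Z. Jiang, X.-Y. Chen, and T.-Y. Ye, \emph{Entanglement bound for multipartite pure states based on local measurements}, arXiv:1104.3280.
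\bibitem{Kolda} T. G. Kolda, \emph{Orthogonal tensor decompositions}, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 243--255.
\bibitem{Li} Z. Li, Y. Nakatsukasa, T. Soma, and A. Uschmajew, \emph{On orthogonal tensors and best rank-one approximation ratio}, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 400--425.
\bibitem{Modi} K. Modi, A. K. Pati, A. Sen(De), and U. Sen, \emph{Masking quantum information is impossible}, Phys. Rev. Lett., 120 (2018), 230501.
\bibitem{Oseledets} I. V. Oseledets, \emph{Tensor-train decomposition}, SIAM J. Sci. Comput., 33 (2011), pp. 2295--2317.
\bibitem{Renes} J. M. Renes, R. Blume-Kohout, A. J. Scott, and C. M. Caves, \emph{Symmetric informationally complete quantum measurements}, J. Math. Phys., 45 (2004), pp. 2171--2180.
\bibitem{Ribot} A. Ribot, \emph{Unifying singular value decompositions of tensors via aligned orthogonality}, arXiv:2608.03202.
\bibitem{Salmi} J. Salmi, A. Richter, and V. Koivunen, \emph{Sequential unfolding SVD for tensors with applications in array signal processing}, IEEE Trans. Signal Process., 57 (2009), pp. 4719--4733.
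\bibitem{Song} Z. Song, D. P. Woodruff, and P. Zhong, \emph{Relative error tensor low rank approximation}, in Proc. SODA, 2019; arXiv:1704.08246.
\bibitem{Vannieuwenhoven} N. Vannieuwenhoven, R. Vandebril, and K. Meerbergen, \emph{A new truncation strategy for the higher-order singular value decomposition}, SIAM J. Sci. Comput., 34 (2012), pp. A1027--A1052.
\bibitem{Weil} A. Weil, \emph{On some exponential sums}, Proc. Natl. Acad. Sci. USA, 34 (1948), pp. 204--207.
\bibitem{Zeng} C. Zeng, \emph{Rank properties and computational methods for orthogonal tensor decompositions}, arXiv:2103.07053.
\bibitem{ZengNg} C. Zeng and M. K. Ng, \emph{Decompositions of third-order tensors: HOSVD, T-SVD, and beyond}, Numer. Linear Algebra Appl., 27 (2020), e2290.
\end{thebibliography}
}
\end{document}
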